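\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1}\ }{\hfill$\Box$\par\medskip}
\newcommand{\loss}{\operatorname{Loss}}
\newcommand{\lca}{\operatorname{lca}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sub}{{\cal L}}

\title{Guarantees for Hierarchical Clustering of Metric Data\\ under Arbitrarily Weak Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sublevel Set method of \citet{meila20} can sometimes prove that a hierarchical clustering is stable for the loss of \citet{dasgupta}. This paper shows that, for metric and kernel data, stability alone is enough to find the clustering. For every $\gamma>1$, a polynomial time algorithm returns a tree that lies in every optimality interval that survives perturbation of the dissimilarities by a factor $\gamma$. In particular, for every $\gamma>1$, instances that are $\gamma$-stable in the sense of Bilu and Linial are solved exactly, with a proof of optimality. At $\gamma=1$ the problem is NP-hard.
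\end{abstract}

\section{Introduction}
\citet{dasgupta} formulated hierarchical clustering as the minimization of a loss over trees, and showed that this is NP-hard. Most later work approximates the value of the loss. A user, however, needs the tree, and a nearly optimal value says little about it. All the splits below the first few can account for a negligible share of the loss.

The {\em Sublevel Set (SS)} method \citep{meila18,meila20} gives guarantees about the tree itself. Given a tree, it solves a Linear Program and obtains an {\em optimality interval (OI)}, a ball in the Matrix Hamming distance that contains every tree of lower or equal loss. The good tree must be supplied by the user, and the OI is only as small as the relaxation allows. Even for flat clustering, \citet{meilazhang} leave open whether all clusterable data can be given a guarantee. So the underlying question remains: if the data support a stable hierarchy, can it be found, and can it be proved correct?

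This paper gives a positive answer when the dissimilarities are distances or squared distances, and the stability tolerates some fixed relative error in the data, however small.

\begin{theorem}[Informal Recovery Theorem]
Fix $\gamma>1$. Suppose that some tree $X^*$ has an OI of radius $\epsilon$ which stays valid when each dissimilarity is changed by a factor between $1$ and $\gamma$. Then a polynomial time algorithm, which knows neither $X^*$ nor $\epsilon$, finds a tree inside this OI. If $\epsilon=0$, it finds $X^*$ and proves that $X^*$ is the only optimal tree.
\end{theorem}

The case $\epsilon=0$ is the $\gamma$-stability of \citet{bilulinial}, and $\epsilon>0$ corresponds to the weak stability of \citet{mmv}. Nothing is assumed about the dimension of the data, the range of the distances, or the shape of $X^*$.

For Dasgupta's loss, efficient exact algorithms were known under strong structural conditions, such as data generated by an ultrametric \citep{ckmm} or data with a tree that is optimal on every triple of points \citep{wangwang}. General similarities admit an $O(\sqrt{\log n})$ approximation of the value \citep{cc}, and metrics admit a randomized approximation scheme for the maximization form of the objective \citep{azar}. Our result implies a deterministic scheme of this kind, and in addition controls the error at every scale of the tree. For flat problems, arbitrarily weak stability is known to suffice for metric Max-Cut \citep{bdls} and for sum-of-radii clustering \citep{rr}, while the algorithm of \citet{amm} for $K$-means and $K$-median needs $\gamma\ge2$.

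The main results are Theorems \ref{thm:main} and \ref{thm:cert} in Section \ref{sec:main}. They rest on a weighted form of the Matrix Hamming distance, defined in the next section. Sections \ref{sec:one}--\ref{sec:alg} contain the proofs.

\section{Preliminaries and a weighted distance between hierarchical clusterings}
\label{sec:prelim}

\paragraph{Trees and triples}
A {\em tree} is a rooted binary tree whose leaves are the $n$ points of a set $V$. Its {\em clusters} are the leaf sets of its nodes. We write $X|A$ for the tree induced by $X$ on $A\subseteq V$, $\lca_X(\cdot)$ for the smallest cluster containing the given points, and $l_X(i,j)=|\lca_X(i,j)|$. As in \citet{roypokutta}, $X$ is represented by the matrices $X^t=[x^t_{ij}]$, $t=1,\dots,n-1$, where $x_{ij}^t=1$ if $l_X(i,j)>t$ and $x^t_{ij}=0$ otherwise.

A tree {\em resolves} a triple as $ij|k$ if some cluster contains $i,j$ but not $k$. The pair $ij$ is then the {\em cherry} of the triple. A tree is determined by its resolutions, and $ij$ is the cherry of exactly $n-l_X(i,j)$ triples. To {\em move} a point or a subtree {\em next to} $P$ is to delete it and reattach it as the sibling of the cluster $P$ of the remaining tree. Because the clusters containing a point $r$ are nested,
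\begin{equation}\label{eq:rank}
|\{x:\ l_X(r,j)<l_X(r,x)\le l_X(r,j)+g\}|\;\le\; g\qquad\text{for all } j\ne r,\ g\ge0 .
\end{equation}

\paragraph{The loss function}
The data are a symmetric rational matrix $D$ of dissimilarities. We assume throughout that {\em $\sqrt{D_{ij}}$ is a metric}. This holds for metrics and for their squares, and it implies
\begin{equation}\label{eq:tri}
D_{ik}\le 2(D_{ij}+D_{jk}).
\end{equation}
Let $\diam A=\max_{i,j\in A}D_{ij}$. The loss of a tree is
\begin{equation}\label{eq:loss}
\loss(D,X)=\sum_{t=1}^{n-1}\sum_{i<j}D_{ij}(1-x^t_{ij})=\sum_{i<j}D_{ij}\,(n-l_X(i,j)).
\end{equation}
Equivalently, each triple costs the dissimilarity of its cherry. We write $\loss(X)$ when $D$ is understood, also for trees on subsets of $V$.

All trees have the same value of $\sum_{i<j}l_X(i,j)$. Hence, if $D_{ij}=s-S_{ij}$ for a constant $s$ and similarities $S$, then \eqref{eq:loss} differs from Dasgupta's cost $\sum_{i<j}S_{ij}l_X(i,j)$ by a constant. For a positive definite kernel with unit diagonal, such as the Gaussian kernel, $D=1-S$ satisfies our assumption. For arbitrary $S_{ij}\in[0,1]$, so does $D_{ij}=2-S_{ij}$, $i\ne j$.

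\paragraph{The weighted Matrix Hamming distance}
Weighting the entries in the distance of \citet{meila20} by $D$ gives
\[
d_D(X,Y)=\sum_{t=1}^{n-1}\sum_{i<j}D_{ij}|x^t_{ij}-y^t_{ij}|=\sum_{i<j}D_{ij}\,|l_X(i,j)-l_Y(i,j)| .
\]
A {\em $\gamma$-perturbation} of $D$ is a symmetric matrix $D'$ with $D_{ij}\le D'_{ij}\le\gamma D_{ij}$. It need not satisfy any triangle inequality. The {\em robust sublevel set} of a tree $Y$ is
\[
\sub_\gamma(Y)=\{X:\ \loss(D',X)\le\loss(D',Y)\text{ for some $\gamma$-perturbation }D'\}.
\]
Thus an OI around $Y$, in any distance, is valid for all $\gamma$-perturbations exactly when it contains $\sub_\gamma(Y)$. A tree $Y$ is {\em $\gamma$-stable} if $\sub_\gamma(Y)=\{Y\}$, and $D$ is $\gamma$-stable if it has such a tree.

\begin{prop}\label{prop:dual}
Let $\kappa=\frac{\gamma-1}{\gamma+1}$. Then $X\in\sub_\gamma(Y)$ if and only if $\loss(X)-\loss(Y)\le\kappa\, d_D(X,Y)$.
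\end{prop}
\begin{pf}
After multiplication by $2/(1+\gamma)$, the $\gamma$-perturbations are the matrices with $|D'_{ij}-D_{ij}|\le\kappa D_{ij}$. Over these, the minimum of $\sum_{i<j}D'_{ij}(l_Y(i,j)-l_X(i,j))$ is $\loss(X)-\loss(Y)-\kappa d_D(X,Y)$.
\end{pf}

The proofs also count disagreements by triples. Let $\Delta(X,Y)$ be the set of triples that $X$ and $Y$ resolve differently; we call them {\em changed}. The {\em height} in $X$ of a pair or a triple is the diameter of its $\lca_X$, written $h_{ij}$ or $h(\tau)$. Put
\[
d_3(X,Y)=|\Delta(X,Y)|,\quad d_w(X,Y)=\sum_{\tau\in\Delta(X,Y)}\diam\tau,\quad T_X(Y)=\sum_{\tau\in\Delta(X,Y)}h(\tau).
\]
Both $d_3$ and $d_w$ are metrics, and $|\loss(X)-\loss(Y)|\le d_w(X,Y)$.

\begin{prop}\label{prop:dist}
Let $\delta_{ij}=l_X(i,j)-l_Y(i,j)$. Then
\[
\tfrac12\,d_D(X,Y)\;\le\; d_w(X,Y)\;\le\; T_X(Y)\;\le\;5\sum_{i<j}h_{ij}(\delta_{ij})_+ .
\]
\end{prop}
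\begin{pf}
The number $\delta_{ij}$ counts the triples with cherry $ij$ in $Y$, minus those with cherry $ij$ in $X$. A changed triple affects two of its pairs, which gives the first inequality. The second holds term by term.

For the third, fix $s\ge0$ and partition $V$ into the maximal clusters of $X$ of diameter at most $s$. A pair or triple has height above $s$ exactly when it meets more than one part. Let $\sum'$ denote a sum over such pairs, and let $n_2,n_3$ count the changed triples that meet two and three parts. A triple meeting two parts has its $X$-cherry inside a part, and its $Y$-cherry crosses parts exactly when it is changed. Therefore $\sum'\delta_{ij}=n_2\ge0$, and so $\sum'|\delta_{ij}|\le2\sum'(\delta_{ij})_+$.

We bound $n_3$ by the argument of \citet{dg}. Write a changed triple as $rj|k$ in $X$ and $rk|j$ in $Y$. Then either $l_X(r,j)<l_X(r,k)\le l_Y(r,j)$, or $l_Y(r,k)<l_Y(r,j)<l_X(r,k)$. By \eqref{eq:rank}, the first case allows at most $(-\delta_{rj})_+$ points $k$ for given $(r,j)$, and the second at most $(\delta_{rk})_+$ points $j$ for given $(r,k)$. Hence $n_3\le2\sum'|\delta_{ij}|$ and $n_2+n_3\le5\sum'(\delta_{ij})_+$. Now integrate over $s$.
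\end{pf}

\section{Finding and guaranteeing a stable hierarchical clustering}
\label{sec:main}

\begin{theorem}[Recovery Theorem for hierarchical clustering]\label{thm:main}
For every fixed $\gamma>1$ there is a deterministic polynomial time algorithm which, given any $D$ such that $\sqrt{D}$ is a metric, returns a tree $X$ with
\begin{equation}\label{eq:main}
\loss(X)\;\le\;\loss(Y)+\frac{\gamma-1}{\gamma+1}\,d_D(X,Y)\qquad\text{for every tree }Y.
\end{equation}
Equivalently, $X\in\sub_\gamma(Y)$ for every tree $Y$.
\end{theorem}

\begin{theorem}[Guarantee of optimality]\label{thm:cert}
There is an absolute constant $c_0>0$ such that, in polynomial additional time, the algorithm does one of the following.
\begin{enumerate}
\item It proves that $X$ is $\gamma'$-stable for $\gamma'=1+c_0\frac{\gamma-1}{\gamma+1}$, and hence the unique optimal tree.
\item It exhibits a tree $Y\ne X$ in $\sub_\gamma(X)$, which proves that $D$ is not $\gamma$-stable.
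\end{enumerate}
\end{theorem}

Inequality \eqref{eq:main} has the form of the variational principle of \citet{ekeland}. It holds for all data, stable or not, and it has two further readings. First, $\loss(X)\le\gamma\min_Y\loss(Y)$, by the definition of $\sub_\gamma$. Second, $X$ is an {\em exact} minimizer of $\sum_t\sum_{i<j}D^t_{ij}(1-y^t_{ij})$, where $D^t_{ij}=(1+\kappa)D_{ij}$ if $x^t_{ij}=1$ and $D^t_{ij}=(1-\kappa)D_{ij}$ otherwise. So the algorithm is $\gamma$-certified in the sense of \citet{mm}, when the terms of the first sum in \eqref{eq:loss} may be perturbed separately.

Theorem \ref{thm:main} fails for $\gamma=1$ unless P${}={}$NP, since it would then minimize Dasgupta's cost. Some assumption on the data is also needed. The same statement for multiplicative perturbations of arbitrary similarities would give a constant factor approximation, contrary to the Small Set Expansion hypothesis \citep{cc}.

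Weak stability does not make greedy merging correct. For the points $0,10,19,29$ on a line, the optimal loss is $40$ and every other tree has loss at least $47$, so the data are $1.17$-stable. Single, average and complete linkage all begin by merging $10$ and $19$, which the optimal tree separates at the root.

The proof has three steps. Section \ref{sec:one} obtains an inequality like \eqref{eq:main} with the error measured by the unweighted count $d_3$. Section \ref{sec:all} shows that \eqref{eq:main} follows when this inequality holds inside every cluster, at the scale of its own diameter. Section \ref{sec:alg} reaches such a tree in polynomial time.

\section{Guarantees at a single scale}
\label{sec:one}
In this section each of the three resolutions of each triple has an arbitrary cost in $[0,1]$, and $c(Y)$ is the total cost of a tree $Y$. Thus $|c(Y)-c(Z)|\le d_3(Y,Z)$.

\begin{prop}\label{prop:one}
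For every $\eta\in(0,1)$ there are $\xi>0$ and a deterministic polynomial time algorithm which, given $c$ and a tree $X$, either returns a tree $Z$ with $c(Z)\le c(X)-\xi$, or correctly reports that $c(X)-c(Y)\le\eta\,d_3(X,Y)$ for all trees $Y$.
\end{prop}

We combine moves of single points with an additive approximation on pieces of the tree. This plan comes from the approximation scheme for rankings of \citet{kms}; see also \citet{ks}.

\paragraph{Windows}
A {\em window} of $X$ is a pair $(A,K)$, where $A$ is a cluster and $K$ is either empty or a cluster with $K\subsetneq A$ and $|K|\ge|A|/2$. We write
\[
U=A\setminus K,\qquad N=|U|,\qquad M=|A|,\qquad \vol=N^2M .
\]
A triple is {\em active} if it lies in $A$ and has at most one point in $K$. There are at most $\vol$ active triples. A {\em rearrangement} of the window is a tree that agrees with $X$ on all inactive triples. Equivalently, one contracts $K$ to a leaf, replaces the subtree on $A$ by any tree with the same leaves, and expands $K$ again. Every tree is a rearrangement of $(V,\emptyset)$.

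The first lemma uses the bins of \citet{jkl} and exhaustive sampling \citep{akk,ggr}.

\begin{lemma}\label{lem:additive}
For fixed $\xi>0$, a rearrangement whose cost is within $\xi\cdot\vol$ of the best one can be found in deterministic polynomial time.
\end{lemma}
\begin{pf}
Let $\varepsilon=\xi/11$. If $N$ is below a constant depending on $\varepsilon$, try all rearrangements. Otherwise, let $Y$ be the best one. Draw $Y|A$ in the plane with $K$ contracted, and mark the leaf $K$, if present, and every $\lceil\varepsilon N\rceil$-th leaf. Each marked leaf forms a bin. Put two unmarked leaves in the same bin if their smallest clusters containing a mark contain the same marks.

There are $q=O(1/\varepsilon)$ bins. An unmarked bin is the difference of two nested clusters, so it has at most $2\varepsilon N$ points. For the same reason, the resolution of a triple meeting three bins depends only on the bins. Keep one leaf of $Y|A$ per bin, call the resulting tree $\Sigma$, and replace each leaf of $\Sigma$ by the tree that $X$ induces on its bin. This changes at most $\varepsilon N^2M$ triples.

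Try all trees $\Sigma$ on at most $q$ leaves, reserving one leaf for $K$ if $K\neq\emptyset$. Every labeling of $U$ by the other leaves defines a rearrangement in the same way, and the cost of an active triple depends only on the labels of its points in $U$. Spread the cost of the triples $\{u,u',k\}$, $k\in K$, evenly over the triples of $U$ containing $u,u'$. Up to a constant, the cost is now a sum over triples of $U$ of terms in $[0,10M/N]$. After rescaling the terms to $[0,1]$, it suffices to minimize their sum within $\varepsilon N^3$.

Split $U$ into groups $U_1,\dots,U_s$ of size at most $2N/s$. Starting from an optimal labeling, relabel the groups in turn as follows. For $u\in U_i$ and a label $a$, consider the current cost of the triples formed by $u$, labeled $a$, and two points outside $U_i$. A random sample of $t$ outside pairs estimates it with expected error at most $N^2/\sqrt t$. Fix a sample whose total error over all $u,a$ is at most $q|U_i|N^2/\sqrt t$, and give each $u$ the label with the least estimate. The cost rises by at most $q|U_i|N^2/\sqrt t+|U_i|^2N$. For large constants $s,t$, the total rise is at most $\varepsilon N^3$. The final labeling is determined by the samples and the labels they carried, and we can try all $(Nq)^{2st}$ possibilities.
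\end{pf}

The next lemma copies the position of one point from a tree to a nearby tree. It is a fractional Helly argument for subtrees of a tree.

\begin{lemma}\label{lem:copy}
Let $Y,Z$ be rearrangements of a window with $d_3(Y,Z)=\rho\cdot\vol>0$, and let $v\in U$. Then $v$ can be moved in $Z$ so that the result is a rearrangement that differs from $Y$ on at most $5\sqrt\rho\,NM$ triples containing $v$.
\end{lemma}
\begin{pf}
Let $Z_0=Z|(A\setminus\{v\})$. We move $v$ next to a cluster $P$ of $Z_0$. Agreement with $Y$ on an active triple $\{v,a,b\}$ is a {\em requirement} on $P$. If $Y$ has $va|b$, the requirement is $P\subseteq L$, where the {\em target} $L$ is the largest cluster of $Z_0$ containing $a$ but not $b$. If $Y$ has $ab|v$, the requirement is that $P$ is not a proper subset of $\lca_{Z_0}(a,b)$, and it has no target.

Two requirements {\em conflict} if no $P$ satisfies both. In that case $Y$ and $Z$ induce different trees on the union of the two pairs, since otherwise $v$ could be inserted among these points as in $Y$. So one pair lies in a triple of $\Delta(Y,Z)$, and the other pair contains the third point of that triple. The number of conflicts is therefore at most $3M\rho\cdot\vol=3s^2$, where $s=\sqrt\rho\,NM$.

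If at most $s$ requirements have targets, take $P=A\setminus\{v\}$, which satisfies all the others. Otherwise, take a minimal cluster $P$ that contains the targets of more than $s$ requirements. By minimality, at most $2s$ requirements have targets properly inside $P$. Any other violated requirement has a target disjoint from $P$, or has no target and $P\subsetneq\lca_{Z_0}(a,b)$. Either way it conflicts with all requirements whose targets lie in $P$, so there are at most $3s$ of these. Finally, if $P\subsetneq K$, replace $P$ by $K$; no active triple is affected.
\end{pf}

For a rearrangement $Y$, let $\deg(v)$ be the number of triples of $\Delta(X,Y)$ that contain $v$. If all degrees are small, $Y$ nearly decomposes into rearrangements of smaller windows.

\begin{lemma}\label{lem:split}
Let $Y$ be a rearrangement with $d=d_3(X,Y)=\rho\cdot\vol>0$. Suppose that $\deg(v)\le\theta NM$ for all $v\in U$, where $\theta\ge\rho$. Then there are at most three windows, of total volume at most $\frac34\vol$, with rearrangements $Y_i$ such that
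\[
\sum_id_3(X,Y_i)\le d+600\,\theta d,\qquad c(X)-c(Y)\le\sum_i\big(c(X)-c(Y_i)\big)+600\,\theta d .
\]
\end{lemma}
\begin{pf}
For $p,q\in A$, let $P\ni p$ and $Q\ni q$ be the children of $\lca_X(p,q)$. We will use $(A,P\cup Q)$, $(P,\emptyset)$ and $(Q,K)$, omitting any whose two sets coincide. Call the pair $p,q$ {\em good} if $q\in K$ whenever $K\ne\emptyset$, and these are windows of total volume at most $\frac34\vol$.

Suppose that $K\ne\emptyset$, $q\in K$ and $p\in U$. The numbers $n_1=|A\setminus(P\cup Q)|$, $n_2=|P|\le M/2$ and $n_3=|Q\setminus K|$ add up to $N$, and the total volume is at most $M(n_1^2+n_2^2/2+n_3^2)$. So the pair is good if $n_1,n_3\le3N/4$. If $p$ has rank $t$ when $U$ is sorted by $l_X(\cdot,q)$, then $n_3\le t-1$ and $n_1\le N-t$. At least $N/2$ points $p$ qualify, which gives at least $NM/4$ good pairs.

Suppose that $K=\emptyset$, and let $A'$ be the smallest cluster in $A$ with more than $3M/4$ points. If $p,q\in A'$ and $l_X(p,q)>M/2$, then $|P|,|Q|\le3M/4$ and the pair is good. Each $p\in A'$ has at least $M/4$ such partners.

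In both cases there are at least $3NM/32$ good unordered pairs. Fix one for which $L=\{v:\{v,p,q\}\in\Delta(X,Y)\}$ has at most $32\rho N$ points, and note that $L\subseteq U$. Let $O=V\setminus(P\cup Q)$. Form $Y'$ from $Y|(O\cup\{q\})$ by replacing the leaf $q$ with a tree whose two subtrees are $Y|P$ and $Y|Q$. Then $Y'$ differs from $X$ only on the active triples of the new windows, and these sets of triples are disjoint. Let $Y_i$ be the rearrangement of the $i$-th window that agrees with $Y'$ on its active triples. It remains to prove $d_3(Y,Y')\le600\,\theta d$.

By the definition of $L$, the sets $P\setminus L$ and $Q\setminus L$ lie in the two children of $\lca_Y(p,q)$, and $O\setminus L$ lies outside it. Let $\tau\in\Delta(Y,Y')$. It is not contained in $P$, $Q$ or $O$, so there are three cases.
\begin{itemize}
\item $\tau$ has at least two points in $P\cup Q$. Then $Y'$ agrees with $X$ on $\tau$, so $\tau\in\Delta(X,Y)$, and $\tau$ must meet $L$.
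\item $\tau=\{x,o,o'\}$ with $o,o'\in O$ and $x\in(P\cup Q)\cap L$. Both $X$ and $Y'$ resolve $\tau$ as they resolve $\{q,o,o'\}$. Hence $\tau$ or $\{q,o,o'\}$ is in $\Delta(X,Y)$.
\item $\tau=\{x,o,o'\}$ with $o,o'\in O$ and $x\in(P\cup Q)\setminus L$. Both $x$ and $q$ lie in $\lca_Y(p,q)$, so $Y$ resolves $\tau$ and $\{q,o,o'\}$ alike unless $o$ and $o'$ also lie there. Hence $o,o'\in L$.
\end{itemize}
Thus $d_3(Y,Y')\le|L|\,(\theta NM+\deg(q)+|L|M/2)$. If $q\in U$, then $\deg(q)\le\theta NM$. If $q\in K$, then $\deg(q)\le d/|K|\le\rho NM$, because all points of $K$ have the same degree and $N\le M/2$. So $d_3(Y,Y')\le32\rho N\cdot18\,\theta NM\le600\,\theta d$.
\end{pf}

\begin{pf}[Proof of Proposition \ref{prop:one}]
Let $b=10^6/\eta$, $\rho_0=(\eta/3b)^2$ and $\xi=\eta\rho_0/8$. Define $\varphi(\rho)=\eta\rho-b\rho^{3/2}$ on $[0,\rho_0]$, and $\varphi(\rho)=\varphi(\rho_0)$ for $\rho>\rho_0$. This function is concave, its slope on $[0,\rho_0]$ lies in $[\eta/2,\eta]$, and $\varphi(\rho_0/2)\ge2\xi$.

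The algorithm tries all moves of single points and applies Lemma \ref{lem:additive} to all windows. If one of these lowers the cost by at least $\xi$, it is returned. Suppose that none does. We claim that every rearrangement $Y$ of every window satisfies
\begin{equation}\label{eq:ind}
c(X)-c(Y)\le\vol\cdot\varphi(\rho),\qquad\text{where }\rho=d_3(X,Y)/\vol .
\end{equation}
For the window $(V,\emptyset)$ this is the required bound.

Use induction on $\vol$, and then on $d=d_3(X,Y)$. The case $\rho=0$ is trivial. If $\rho\ge\rho_0/2$, Lemma \ref{lem:additive} gives $c(X)-c(Y)\le2\xi\cdot\vol$, which suffices. So let $0<\rho<\rho_0/2$ and put $\theta=100\sqrt\rho/\eta$.

Suppose that $\deg(v)>\theta NM$ for some $v\in U$. Let $e=5\sqrt\rho\,NM<\eta\deg(v)/20$. By Lemma \ref{lem:copy}, move $v$ in $X$ to imitate $Y$, giving $X'$, and move $v$ in $Y$ to imitate $X$, giving $Y'$. Considering separately the triples with and without $v$, we get
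\[
c(X)-c(Y)\le[c(X)-c(X')]+[c(X)-c(Y')]+2e
\]
and $d_3(X,Y')\le d-\deg(v)+e\le d-\frac{19}{20}\deg(v)$. The first bracket is below $\xi\le\eta\deg(v)/8$. By induction, the second is at most $\vol\cdot\varphi(\rho)-\frac{19}{40}\eta\deg(v)$. This proves \eqref{eq:ind}.

Otherwise, apply Lemma \ref{lem:split} and use induction on the smaller windows. Since $\varphi$ is concave, nondecreasing and $1$-Lipschitz with $\varphi(0)=0$,
\begin{align*}
c(X)-c(Y)&\le\tfrac34\vol\cdot\varphi(4\rho/3)+1200\,\theta d\\
&=\vol\cdot\Big[\varphi(\rho)-\Big(b\big(\sqrt{4/3}-1\big)-\frac{120000}{\eta}\Big)\rho^{3/2}\Big]\;\le\;\vol\cdot\varphi(\rho).
\end{align*}
\end{pf}

\section{From a single scale to the weighted distance}
\label{sec:all}
We return to the loss \eqref{eq:loss}. For $\nu\in[0,\frac12]$, call a cluster $A$ of $X$ {\em $(\zeta,\nu)$-settled} if every tree $Z$ on $A$ satisfies
\begin{equation}\label{eq:settled}
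\loss(X|A)-\loss(Z)+\nu\,d_w(X|A,Z)\;\le\;\zeta\,(\diam A)\,d_3(X|A,Z).
\end{equation}
For $\nu=0$ we say {\em $\zeta$-settled}; positive $\nu$ is needed only for Theorem \ref{thm:cert}. Proposition \ref{prop:one} can test this condition. However, \eqref{eq:settled} charges the full diameter of $A$ to every changed triple. We first reduce the charge to the height of the triple, and then to the actual dissimilarities.

\paragraph{Separating the scales}

\begin{lemma}\label{lem:scales}
For every $\eta>0$ there is $\zeta>0$ with the following property. If $\beta\ge0$ and all clusters of $X$ of diameter at least $\beta$ are $(\zeta,\nu)$-settled, then for every tree $Y$
\[
\loss(X)-\loss(Y)+\nu\,d_w(X,Y)\le\eta\,T_X(Y)+\beta n^3 .
\]
\end{lemma}
\begin{pf}
The {\em gain} of a change in the resolution of $\tau$ is $a-b+\nu\diam\tau$, where $a$ is the cost of $\tau$ in $X$ and $b$ is its new cost. The left side is the total gain of $Y$.

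Let $R=e^{40/\eta}$ and $\zeta=\eta/(2R)$. Take the randomly shifted thresholds $s_j=R^{j+u}$, $j\in\mathbb Z$, with $u$ uniform in $[0,1)$. Fix $j$ and a maximal cluster $A$ of diameter at most $s_{j+1}$. Partition $A$ into its maximal clusters of diameter at most $s_j$. Consider the triples of $A$ that meet more than one part. They have $s_j<h(\tau)\le s_{j+1}$, and each triple of $V$ arises for exactly one choice of $j$ and $A$.

If $\diam A<\beta$, each such triple gains at most $2\beta$. Over all $j$ and $A$, these gains add up to at most $\beta n^3$. So assume that $A$ is settled.

If a changed triple meets two parts, then $a\le s_j$, and $\diam\tau\le2(a+b)$ by \eqref{eq:tri}. Its gain is at most $2s_j$.

For triples meeting three parts, choose a uniformly random representative of each part, independently. Let $Z$ be the tree induced by $Y$ on the representatives, with each one replaced by the subtree of $X$ on its part. Only triples meeting three parts differ between $X|A$ and $Z$, and their expected number equals the number of such triples in $\Delta(X,Y)$. If $\tau,\tau'$ meet the same three parts, they have the same height and $X$ resolves them alike. Since $\sqrt D$ is a metric, their corresponding dissimilarities differ by at most $2\sqrt{s_j}\cdot2\sqrt{h(\tau)}$. Their gains under corresponding changes thus differ by at most $10\sqrt{s_jh(\tau)}$. Taking expectations in \eqref{eq:settled}, the changed triples meeting three parts have total gain at most
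\[
\textstyle\sum_\tau\big(\zeta s_{j+1}+10\sqrt{s_jh(\tau)}\,\big).
\]

The same summand bounds the gain $2s_j$ above. Now $s_{j+1}\le Rh(\tau)$, and for fixed $\tau$ the mean of $\sqrt{s_j/h(\tau)}$ over the shift is $\int_0^1R^{-z/2}dz\le2/\ln R$. The total is at most $(\zeta R+20/\ln R)\,T_X(Y)=\eta\,T_X(Y)$.
\end{pf}

\paragraph{The geometry of a settled cluster}
For an arbitrary tree $X$, $T_X(Y)$ can be much larger than $d_D(X,Y)$, because $X$ may separate nearly identical points at a great height. We show that the two are comparable when $X$ is settled. Fix the absolute constants
\[
\varepsilon_0=10^{-8},\qquad\sigma=\varepsilon_0/8,\qquad\zeta_*=\sigma^2/8,\qquad\theta_*=\sigma^2/32 ,
\]
and write $\lesssim$ for inequality up to an absolute constant. In the next two lemmas, $C$ is a $\zeta_*$-settled cluster with children $A,B$, where $|B|\le|A|$, $M=|C|$ and $h=\diam C$.

\begin{lemma}\label{lem:spread}
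Every $k\in B$ satisfies $\sum_{x\in C}D_{kx}\ge\varepsilon_0hM$.
\end{lemma}
\begin{pf}
Scale so that $h=1$. Write $\varepsilon=\varepsilon_0$, $r_x=D_{kx}$, and $\bar r(E)$ for the mean of $r$ on $E$. Suppose that $\bar r(C)<\varepsilon$. By \eqref{eq:tri},
\[
r_a/2-r_b\le D_{ab}\le2(r_a+r_b),
\]
and some $v\in C$ has $r_v\ge1/4$. Since $C$ is settled, under any change of $X|C$ the {\em old} cost of the changed triples exceeds their {\em new} cost by at most $\varepsilon$ times their number.

Follow the larger children, $C=C_0\supset C_1=A\supset\dots\supset C_m$, until first $|C_m|\le M/2$. All $C_i$ have more than $M/4$ points. Let $B_i=C_{i-1}\setminus C_i$.

If $v\in C_m$, move $v$ next to $C\setminus\{v\}$. At most $M^2$ triples change, with new cost at most $2\varepsilon M^2$. They include all $\{v,a,b\}$ with $a\in C_m\setminus\{v\}$ and $b\in C\setminus C_m$, whose old cost is at least $\frac M2(\frac M{32}-\varepsilon M)$. This is impossible. So $v\in B_i$ for some $i$. Consider three changes of $X|C$.

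First, move $v$ next to $C_{i-1}\setminus\{v\}$. The changed triples have the form $\{v,b,x\}$ with $b\in B_i$, and all those with $x\in C_i$ change. The old cost is at least $\frac M4|B_i|(\frac18-\bar r(B_i))$ and the new cost is at most $2M|B_i|(\bar r(B_i)+\varepsilon)$. Hence $\bar r(B_i)\ge1/100$.

Second, if $E=C\setminus C_{i-1}$ is not empty, move the subtree $B_i$ next to $C\setminus B_i$. The changed triples have the form $\{b,e,x\}$ with $b\in B_i$, $e\in E$, $x\notin B_i$, and all those with $x\in C_i$ change. The old cost is at least $M|B_i||E|(\frac1{800}-\varepsilon)$ and the new cost is at most $2M|B_i||E|(\bar r(E)+\varepsilon)$. Hence $\bar r(E)\ge1/2000$. Whether or not $E$ is empty, $E'=C\setminus C_i$ has $\bar r(E')\ge1/2000$, and so $|E'|\le2000\,\varepsilon M$.

Third, move $k$ next to $C_i$. The changed triples have the form $\{k,e,x\}$ with $e\in E'\setminus\{k\}$. If $x\in C_i$, the cherry changes from $ke$ or $ex$ to $kx$, so the cost changes from at least $r_e/2-r_x$ to $r_x$. As $r_k=0$, the old cost is at least $M|E'|(\frac1{16000}-\varepsilon)$. The new cost is at most $\varepsilon M|E'|+|E'|^2\le2001\,\varepsilon M|E'|$. This gives $\frac1{16000}\le2003\,\varepsilon$, a contradiction.
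\end{pf}

Call a pair $r\in A$, $k\in B$ {\em close} if $D_{rk}\le\theta_*h$. The {\em branches} of a point in a cluster containing it are the maximal subclusters that avoid the point. Let $m_r$ be the number of points of $A\setminus\{r\}$ outside the largest branch of $r$ in $A$, and call $|B|+m_r$ the {\em width} of the pair. For $x\in C\setminus\{r,k\}$, let $w_x=|l_X(r,x)-l_X(k,x)|$, so that $|B|\le w_x\le M$.

\begin{lemma}\label{lem:close}
Let $r,k$ be a close pair. Call $x\in C$ {\em far} if $\min(D_{rx},D_{kx})\ge\sigma h$. Then at least $4\sigma M$ points are far, and
\[
hM(|B|+m_r)\;\lesssim\;\Omega:=\sum_{x\in C\setminus\{r,k\}}w_x\min(D_{rx},D_{kx}).
\]
\end{lemma}
\begin{pf}
By Lemma \ref{lem:spread}, at least $4\sigma M$ points have $D_{kx}\ge4\sigma h$. They are far, by the triangle inequality for $\sqrt D$. Hence $hM|B|\lesssim\Omega$. If $|B|\ge2\sigma M$ we are done, because the width is at most $M$. So assume that $A$ contains at least $2\sigma M$ far points.

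Let $E$ be the set of ordered pairs $(a,b)$ in $A\setminus\{r\}$ with $ra|b$ in $X$. These correspond to the pairs in different branches of $r$. So $|E|\le m_rM$, and each point of $A\setminus\{r\}$ lies in at least $m_r$ of them. A pair with a far member has $D_{ka}+D_{ab}\ge\sigma h/2$ by \eqref{eq:tri}. Therefore
\[
\textstyle\sum_E(D_{ab}+D_{ka})\ge\frac12\sigma^2hMm_r .
\]
Now move $k$ next to $r$. For $(a,b)\in E$, the cost of $\{k,a,b\}$ changes from $D_{ab}$ to $D_{ka}$. Every other changed triple contains $k$ and a point of $\{r\}\cup(B\setminus\{k\})$, so there are at most $|B|M$ of them. As $C$ is settled,
\[
\textstyle\sum_E(D_{ab}-D_{ka})\le2hM|B|+\zeta_*hMm_r .
\]
Finally, $a$ is the first member of $|A|-l_X(r,a)\le w_a$ pairs, and $D_{ka}\le2\min(D_{ra},D_{ka})+2\theta_*h$. So $\sum_ED_{ka}\le2\Omega+2\theta_*hMm_r$. The three estimates give $\frac14\sigma^2hMm_r\le2hM|B|+4\Omega\lesssim\Omega$.
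\end{pf}

\begin{prop}\label{prop:compare}
There is an absolute constant $K_0\ge2$ such that, if all clusters of $X$ of diameter at least $\beta$ are $\zeta_*$-settled, then $T_X(Y)\le K_0\,(d_D(X,Y)+\beta n^3)$ for every tree $Y$.
\end{prop}
\begin{pf}
By Proposition \ref{prop:dist}, it suffices to bound $\sum h_{ij}\delta_{ij}$ over the pairs with $\delta_{ij}>0$. Pairs of height below $\beta$ contribute at most $\beta n^3$. Among the others, those that are not close contribute at most $d_D(X,Y)/\theta_*$. Consider a remaining close pair $r,k$, with $C=\lca_X(r,k)$ and the notation above, and let $g=\delta_{rk}$. If the children of a cluster have equal size, we fix once which of them is $B$.

{\em Pairs with $g\le\sigma M/2$.} One child of $C$ contains at least $2\sigma M$ far points. Let $v\in\{r,k\}$ be in the other child, so that $l_X(v,x)=M$ for these points $x$. Since $l_Y(r,k)=M-g$, \eqref{eq:rank} shows that at most $2g\le\sigma M$ points have $M-g<l_Y(v,x)\le M+g$. So at least $\sigma M$ of these far points have $|\delta_{vx}|\ge g$, and
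\[
hg\;\le\;\frac1{\sigma^2M}\sum_{x:\,\lca_X(v,x)=C}D_{vx}|\delta_{vx}| .
\]
Each choice of $v$ and $C$ arises from at most $M$ pairs. These pairs thus contribute at most $2d_D(X,Y)/\sigma^2$.

{\em Pairs with $g>\sigma M/2$.} For $x\in A\setminus\{r\}$ we have $l_X(k,x)=M$ and $l_Y(k,x)\le\max(M-g,\,l_Y(r,x))$. So $\delta_{kx}\ge g$ or $\delta_{kx}-\delta_{rx}\ge w_x$. The case $x\in B\setminus\{k\}$ is symmetric. In all cases,
\[
|\delta_{rx}|+|\delta_{kx}|\ge\min(g,w_x)\ge\sigma w_x/2 .
\]
Let $H_v=\sum_{x\ne v}D_{vx}|\delta_{vx}|$, and assign the pair to an endpoint $v$ with the larger $H_v$. By Lemma \ref{lem:close},
\begin{equation}\label{eq:width}
hM\cdot(\text{width of the pair})\lesssim H_v .
\end{equation}
Each pair contributes at most $hM$, and $\sum_vH_v=2d_D(X,Y)$. So it remains to show that the sum of $hM$ over the pairs assigned to $v$ is $\lesssim H_v$. Call their other endpoints the {\em partners} of $v$.

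First consider the partners in one branch of $v$ in $V$. They share the same cluster $C$, and we claim that their number is at most twice their largest width. If $v\in A$, there are at most $|B|$ of them. If $v\in B$, let $m$ be the largest $m_r$ among them. Each one avoids a subcluster of $A$ with at least $|A|-m-1$ points. If $|A|>2(m+1)$, such subclusters are nested, so all the partners avoid the smallest one and there are at most $m+1$ partners. Otherwise there are at most $|A|\le2(m+1)$. This proves the claim. By \eqref{eq:width}, any single branch contributes $\lesssim H_v$.

Now take an assigned pair whose cluster $C$ is largest, and let $C'$ be the child of $C$ containing $v$. All partners lie in $C$. Set aside two branches, namely $C\setminus C'$ and the largest branch of $v$ in $C'$. The number of points left in $C\setminus\{v\}$ is at most $|B|$ if $C'=B$, and is $m_v$ if $C'=A$. So it is at most the width of the chosen pair. Each of these points contributes at most $|C|\diam C$, and \eqref{eq:width} completes the proof.
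\end{pf}

Applying Lemma \ref{lem:scales} with accuracy $\eta/(2K_0)$, and then Propositions \ref{prop:compare} and \ref{prop:dist}, gives the conclusion of this section.

\begin{prop}\label{prop:global}
For every $\eta\in(0,1)$ there is a positive rational $\zeta(\eta)\le\min(\eta,\zeta_*)$ such that, if all clusters of $X$ of diameter at least $\beta$ are $\zeta(\eta)$-settled, then for every tree $Y$
\[
\loss(X)-\loss(Y)\;\le\;\tfrac\eta2\,d_D(X,Y)+2\beta n^3\;\le\;\eta\,d_w(X,Y)+2\beta n^3 .
\]
\end{prop}

\section{The algorithm}
\label{sec:alg}
It remains to settle all clusters at once. For plain local search, the evident bound on the number of steps grows with $\max D_{ij}/\min_{i\ne j}D_{ij}$, which can be exponential in the input size. We therefore work from coarse scales to fine ones, with a small penalty that protects the work already done.

Let $\kappa=\frac{\gamma-1}{\gamma+1}$ and set
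\[
a=\zeta(\kappa)/2,\qquad\mu=\zeta(a)/2,\qquad\zeta_0=\zeta(\mu/2),
\]
\[
\Lambda=\lceil26n^3/(a\mu)\rceil,\qquad\beta_k=\Lambda^{-k}\diam V .
\]
Start from any tree $X_{-1}$, and run the following phase for $k=0,1,\dots$.
\begin{enumerate}
\item Give each resolution of a triple $\tau$ the dissimilarity of its cherry as its cost. Add the penalty $\mu\diam\tau$ if $\diam\tau>\beta_k$ and the resolution differs from that of $X_{k-1}$.
\item Take $X_{k-1}$ as the current tree. For each of its clusters $A$ with $\beta_{k+1}\le\diam A\le\beta_{k-1}$, apply Proposition \ref{prop:one} on $A$, with the costs divided by $2\diam A$ and with accuracy $\zeta_0/2$.
\item If a better tree on some $A$ is returned, substitute it and repeat the tests on the new current tree. When none is returned, call the current tree $X_k$.
\item[Output] $X=X_k$, for the first $k$ with $\beta_k<\min_{i\ne j}D_{ij}$.
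\end{enumerate}

\begin{pf}[Proof of Theorem \ref{thm:main}]
In phase $k$, only triples of diameter at most $\beta_{k-1}$ change, and each substitution lowers the penalized cost by at least $2\xi\beta_{k+1}$. So a phase makes at most $n^3\Lambda^2/\xi$ substitutions. The number of phases is at most linear in the input size, and the algorithm runs in polynomial time.

A cluster of $X_k$ with diameter in $[\beta_{k+1},\beta_{k-1}]$ is $(\zeta_0+\mu)$-settled, hence $\zeta(a)$-settled. If its diameter is also at most $\beta_k$, none of its triples is penalized, and it is $\zeta_0$-settled.

We next show that later phases barely move $X_k$. Phase $k+1$ acts inside the maximal clusters of $X_k$ of diameter at most $\beta_k$. Apply Proposition \ref{prop:global} to each of them, as a data set of its own, and sum. This gives
\[
\loss(X_k)-\loss(X_{k+1})\le\tfrac\mu2\,d_w(X_k,X_{k+1})+2n^3\beta_{k+1}.
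\]
The penalized cost does not increase during the phase, so the left side is at least $\mu\,(d_w(X_k,X_{k+1})-n^3\beta_{k+1})$. Hence $d_w(X_k,X_{k+1})\le6n^3\beta_{k+1}/\mu$. Summing over the later phases,
\begin{equation}\label{eq:drift}
d_w(X_k,X)\le12\,n^3\beta_{k+1}/\mu .
\end{equation}

Let $A$ be a cluster of $X$ with at least two points, and choose the phase $k$ with $\beta_k<\diam A\le\beta_{k-1}$. Later phases only create clusters of diameter at most $\beta_k$, so $A$ is a cluster of $X_k$. By Proposition \ref{prop:global}, every tree $Z$ on $A$ satisfies
\[
\loss(X_k|A)-\loss(Z)\le a\,d_w(X_k|A,Z)+2n^3\beta_{k+1}.
\]
Replace $X_k$ by $X$ on both sides, using \eqref{eq:drift}. For $Z\ne X|A$ we obtain
\[
\loss(X|A)-\loss(Z)\le a\,d_w(X|A,Z)+26\,n^3\beta_{k+1}/\mu\le2a\,(\diam A)\,d_3(X|A,Z),
\]
because $26n^3\beta_{k+1}/\mu\le a\beta_k$. Thus every cluster of $X$ is $\zeta(\kappa)$-settled. Proposition \ref{prop:global} with $\beta=0$ gives \eqref{eq:main}, and Proposition \ref{prop:dual} gives the equivalent form.
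\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:cert}]
All clusters of $X$ are $\zeta_*$-settled, so $T_X(Y)\le K_0d_D(X,Y)$ for all $Y$. Choose a rational $\nu$ with $\kappa/(2K_0)\le\nu\le\kappa/K_0$, and let $\zeta$ be given by Lemma \ref{lem:scales} for accuracy $\nu/(4K_0)$. Add $\nu\diam\tau$ to the cost of the resolution that $X$ gives to each triple $\tau$. Apply Proposition \ref{prop:one} once on each cluster $A$ with at least three points, with these costs divided by $2\diam A$ and with accuracy $\zeta/2$.

Suppose that a better tree is returned for some $A$. Substituting it in $X$ gives $Y\ne X$ with
\[
\loss(Y)-\loss(X)<\nu\,d_w(X,Y)\le\nu\,T_X(Y)\le\kappa\,d_D(X,Y).
\]
So $Y\in\sub_\gamma(X)$, and $X$ is not $\gamma$-stable. No other tree is $\gamma$-stable either, since $X$ belongs to its robust sublevel set.

Otherwise, every cluster is $(\zeta,\nu)$-settled. By Lemma \ref{lem:scales} and Proposition \ref{prop:dist}, every tree $Y$ satisfies
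\[
\loss(Y)-\loss(X)\ge\nu\,d_w(X,Y)-\frac{\nu}{4K_0}T_X(Y)\ge\frac\nu4\,d_D(X,Y).
\]
As $d_D(X,Y)>0$ for $Y\ne X$, Proposition \ref{prop:dual} shows that $X$ is $(1+\nu/4)$-stable. We can take $c_0=1/(8K_0)$.
\end{pf}

\section{Conclusion}
For distances and squared distances, a hierarchy that tolerates any fixed relative error in the data can be found in polynomial time, as accurately as its robust sublevel set determines it. When that set is a single tree, the algorithm also delivers an OI of radius zero. Both facts follow from an inequality that holds for all such data: the output loses to any other tree by at most a small multiple of their weighted Matrix Hamming distance.

The degree of the polynomial grows extremely fast as $\gamma$ approaches $1$, so the algorithm is not practical. For $\epsilon>0$ it finds a tree inside the OI, but does not compute the radius. It would be valuable to know whether a relaxation of moderate size, used within the SS method, can attain the same guarantees.

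\end{document}
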